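# The Price of One-Way Links in Sporadic Gradient Tracking: Kemeny's Constant Determines the Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Sporadic Gradient Tracking (Spod-GT) lets every directed link of a network fire independently, at its own frequency. Its existing analysis requires these frequencies to be extremely close to one, and leaves open whether $m$ clients learn $m$ times faster than one. We determine what lower frequencies cost. Convergence needs no minimum frequency, but linear speedup does. On networks with a symmetric expected mixing matrix, we prove that the gradient variance is multiplied by at least $1+\theta^2\mathcal T/(9m)$, for every choice of constant client-specific learning rates. Here $\mathcal T$ is Kemeny's constant and $\theta$ is the least expected weight that a link fails to deliver. For equal weights and frequencies on bounded-degree graphs, this bound is tight up to constants. In particular, the speedup of a ring stays bounded as the ring grows. We compute its limit exactly: it is about 37 when links fire half of the time. On a directed graph with the default weights, the loss is exponential in $m$.

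## 1. Introduction

A main motivation for decentralized federated learning (DFL) is *linear speedup*. After $K$ iterations, $m$ cooperating clients should reach an error of order $1/\sqrt{mK}$, with the network affecting only lower-order terms (Lian et al., 2017).

Zehtabi et al. (2026) introduced Spod-GT for clients with unequal and asymmetric resources. It runs gradient tracking (GT) over a directed graph whose links are activated by independent coins. Their convergence theorem has a noise term that does not vanish with the learning rate, and it assumes a minimum communication probability. On a ring with the default weights, for instance, each link may be idle with probability at most $3^{-3m}$.

Two lines of work suggest that a sharper analysis would give linear speedup at any fixed link probability. First, GT has linear speedup on every static strongly connected digraph (Liang et al., 2025; You and Pu, 2026). Second, random one-way averaging that is balanced in expectation shifts the average very little, whatever the topology (Frasca and Hendrickx, 2013). This leads to our question:

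> *How often must links fire for Spod-GT to keep its linear speedup, and which property of the network decides this?*

**Contributions.**

- We prove a lower bound on the noise amplification in terms of Kemeny's constant. It holds on every network that is symmetric in expectation and for all constant client-specific learning rates. A corresponding upper bound holds with a common learning rate (Theorem 4.8).
- We deduce that a bounded-degree bidirectional graph with equal, fixed weights and link probability $q$ has speedup of order $m/(1+(1-q)^2\bar R/q)$, where $\bar R$ is the average effective resistance (Corollary 5.1). A ring therefore has linear speedup if and only if $1-q=O(m^{-1/2})$. For fixed $q$, we find its limiting speedup in closed form (Theorem 5.2).
- We give a directed graph on which all constant learning rates suffer an exponential loss. With a common learning rate, even a polynomial loss requires $1-q\le m^{-(2-o(1))m}$ (Theorem 5.3).
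- As a tool, we identify the exact leading term of the worst-case error on every network, for all positive link probabilities (Proposition 4.6).

All lower bounds hold when every client has the same one-dimensional quadratic loss. They concern Spod-GT with constant learning rates, which is the setting of the original theorem. As usual for linear speedup, we first let $K\to\infty$ on a fixed network.

## 2. Related Work

Table 1 places our results among the closest analyses of stochastic GT.

**Table 1.** Speedup results for gradient tracking.

| Paper | Mixing matrices | Speedup |
|---|---|---|
| Liang et al. (2025); You and Pu (2026) | static, directed | linear |
| Alghunaim (2026) | time-varying, doubly stochastic | linear (convex losses) |
| Wang et al. (2026) | deterministic, periodic | effective node count for a common learning rate; bounded on a constructed family |
| Zehtabi et al. (2026) | independent links, probabilities near one | not determined |
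| **This paper** | independent links, any probabilities | spectral law, optimized over client-specific learning rates |

**GT over Directed Graphs.** Spod-GT extends the AB/Push-Pull method (Xin and Khan, 2018; Pu et al., 2021). The closest work to ours is that of Wang et al. (2026). For periodic networks, they assign each stochastic gradient a cumulative weight and derive an effective node count from these weights. They show that a scalar quadratic attains the resulting rate. They also construct a period-two family without speedup, in which all nodes alternately pull from two hubs.

Definition 4.5 and Proposition 4.6 are the random-network counterparts of their framework. Our main contribution is the evaluation of the resulting constant. Speedup is already lost under independent coin flips on the plainest graphs, by an amount that the spectrum determines, and client-specific tuning cannot prevent this.

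**Sporadic Communications.** Randomized Push-Pull methods are known to converge on strongly convex problems (Pu et al., 2021; Hsieh et al., 2022). Linear speedup of GT for non-convex losses, in settings that include random symmetric gossip, is treated in arXiv:2612.42328. For methods without tracking, Morral et al. (2014) show that matrices that are doubly stochastic only on average change the asymptotic covariance.

**Noise and Graph Geometry.** Effective resistance and Kemeny's constant govern the *disagreement* in noisy consensus (Bamieh et al., 2012; Jadbabaie and Olshevsky, 2015). For static GT, disagreement is of second order in the learning rate (Alghunaim et al., 2026). In our setting, Kemeny's constant enters the motion of the consensus value itself, and hence the leading term.

## 3. Methodology

### 3.1 Problem Formulation

Clients $1,\dots,m$, with $m\ge2$, minimize $F=\frac1m\sum_iF_i$ over a Euclidean space. We write $(i,j)\in\mathcal E$ if $i\ne j$ and client $i$ can receive from client $j$. Each link has weights $a_{ij},b_{ij}>0$. They satisfy $\sum_ja_{ij}<1$ and $\sum_ib_{ij}<1$, and the remaining weight is placed on self-loops.

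Throughout, $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $\Pi=I-\mathbf 1\mathbf 1^T/m$. Norms are Euclidean or Frobenius.

### 3.2 Sporadic Gradient Tracking

Let $v_{ij}^{(k)}\in\{0,1\}$ indicate that link $(i,j)$ fires at iteration $k$. The mixing matrices

$$
A_k=I+\sum_{(i,j)\in\mathcal E}a_{ij}v_{ij}^{(k)}e_i(e_j-e_i)^T,\qquad
B_k=I+\sum_{(i,j)\in\mathcal E}b_{ij}v_{ij}^{(k)}(e_i-e_j)e_j^T
$$

are row-stochastic and column-stochastic, respectively. Stack the models $x_{k,i}$, the trackers and the stochastic gradients $g_{k,i}$ as the rows of $X_k$, $Y_k$ and $G_k$. For a nonzero vector $\eta\ge0$ of learning rates, Spod-GT is

$$
X_{k+1}=A_kX_k-\operatorname{diag}(\eta)B_kY_k,\qquad
Y_{k+1}=B_kY_k+G_{k+1}-G_k, \tag{1}
$$

started from $X_0=\mathbf 1x_0^T$ and $Y_0=G_0$. Its *default weights* are $a_{ij}=1/(1+d_i^{\rm in})$ and $b_{ij}=1/(1+d_j^{\rm out})$, where $d^{\rm in}$ and $d^{\rm out}$ denote in- and out-degrees.

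## 4. Convergence Analysis

Section 4.1 lists the assumptions and Section 4.2 defines the noise amplification. Section 4.3 shows that it determines the convergence rate, and Section 4.4 relates it to the spectrum. Supporting lemmas are in Appendix A.

### 4.1 Assumptions and Immediate Implications

**Assumption 4.1 (Losses).** Each $\nabla F_i$ is $L$-Lipschitz, $F(x_0)-\inf F\le\Delta$, and $\|\nabla F_i(x_0)\|\le\delta$ for all $i$. Here $L,\Delta>0$ and $\delta\ge\sqrt{2L\Delta}$.

**Assumption 4.2 (Gradient Noise).** Let $\mathcal F_k$ be generated by the gradients and links of iterations before $k$. Given $\mathcal F_k$, the errors $\xi_{k,i}=g_{k,i}-\nabla F_i(x_{k,i})$ are independent and centered. For some $\sigma>0$ and $\sigma_1\ge0$,

$$\mathbb E[\|\xi_{k,i}\|^2\mid\mathcal F_k]\le\sigma^2+\sigma_1^2\|\nabla F(x_{k,i})\|^2.$$

**Assumption 4.3 (Links).** The graph is strongly connected. The $v_{ij}^{(k)}$ are independent Bernoulli variables with means $\hat p_{ij}\in(0,1]$. The links of iterations $k,k+1,\dots$ are independent of $(\mathcal F_k,G_k)$.

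Sporadic *computation* with a common probability $p$ is included. If $v$ is the computation indicator, use $vg/p$ as the stochastic gradient and multiply $\eta$ by $p$. This estimator has variance $\frac1p\operatorname{Var}(g)+\frac{1-p}p\|\nabla F_i\|^2$. Under the variance and gradient diversity conditions of Zehtabi et al. (2026), this has the form required by Assumption 4.2.

The matrices $\hat A=\mathbb EA_k$ and $\hat B=\mathbb EB_k$ have positive stochastic Perron vectors, with $\hat A^T\hat\phi=\hat\phi$ and $\hat B\hat\pi=\hat\pi$. We use the same error criterion as Zehtabi et al.:

$$
\mathcal R_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\bar x_k)\|^2,\qquad \bar x_k=X_k^T\hat\phi .
$$

The *quadratic problem* has $F_i(x)=Lx^2/2$ on $\mathbb R$ for every $i$, initial point $x_0=\sqrt{2\Delta/L}$, and independent errors uniform on $\{\pm\sigma\}$. It arises from two-point datasets with batch size one.

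The letter $C$ denotes constants that depend only on the network and on $L,\Delta,\delta,\sigma,\sigma_1$.

### 4.2 Definitions

**Definition 4.4 (Learning-Rate Profile).** Write $\eta=\gamma\ell$, where $\gamma=m\sum_i\hat\phi_i\hat\pi_i\eta_i>0$. The *profile* $\ell$ lies in the compact simplex

$$\mathcal S=\Big\{\ell\ge0:\ m\sum_i\hat\phi_i\hat\pi_i\ell_i=1\Big\}.$$

We put $\Lambda=\operatorname{diag}(\ell)$.

**Definition 4.5 (Noise Amplification).** Let

$$
\Phi_k=\lim_{n\to\infty}A_k^T\cdots A_{k+n}^T\mathbf 1,\qquad
u_k=\sum_{n\ge0}\Pi B_k^T\cdots B_{k+n-1}^T\Lambda\Phi_{k+n},
$$

$$
r_k=\Lambda\Phi_{k+1}+(B_k^T-I)u_{k+1}. \tag{2}
$$

The *noise amplification*, its optimal value and the *speedup* are

$$
\kappa(\ell)=\frac1m\mathbb E\|r_0\|^2,\qquad \kappa^\star=\min_{\ell\in\mathcal S}\kappa(\ell),\qquad m_{\rm eff}=\frac m{\kappa^\star}.
$$

The vectors $\Phi_k/m$ form the absolute probability sequence of $(A_k)$; see Touri and Nedić (2014). The entry $r_{k,i}$ is the total weight with which the error $\xi_{k,i}$ eventually reaches the consensus model.

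Lemma A.1 shows that these objects exist and that $\mathbb Er_k=\mathbf 1$. Since $r_k$ is linear in $\ell$, the function $\kappa$ is a convex quadratic, and $\kappa\ge1$ on $\mathcal S$.

### 4.3 Propositions

**Proposition 4.6 (Exact Leading Term).** *Let Assumption 4.3 hold and put $\mathcal B_K(\ell)=\sigma\sqrt{2L\Delta\kappa(\ell)/(mK)}$. For all $K\ge C$ and $\ell\in\mathcal S$:*

*(i) With $\gamma=\sqrt{2m\Delta/(L\kappa(\ell)\sigma^2K)}$, every problem satisfying Assumptions 4.1 and 4.2 has $\mathcal R_K\le(1+CK^{-1/8})\mathcal B_K(\ell)$.*

*(ii) For every $\gamma>0$, the quadratic problem has $\mathcal R_K\ge(1-CK^{-1/8})\mathcal B_K(\ell)$.*

*Consequently, as $K\to\infty$,*

$$
\inf_\eta\ \sup_{\rm problems}\mathcal R_K=(1+o(1))\,\sigma\sqrt{\frac{2L\Delta}{m_{\rm eff}K}}.
$$

*Proof.* See Appendix C.1.

This is the rate of centralized SGD with $m_{\rm eff}$ samples per iteration. Part (i) needs no minimum link probability and no growing batch size. If all $\hat p_{ij}=1$, then $r_k$ is deterministic, so $\kappa=1$ and we recover linear speedup on static digraphs.

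**Proposition 4.7 (Variance Decomposition).** *Under Assumption 4.3, $m\kappa(\ell)=U+V$, where*

$$
U=\mathbb E\|\Lambda\Phi_0+(\hat B^T-I)u_0\|^2\ge m,\qquad
V=\sum_{(i,j)\in\mathcal E}b_{ij}^2\hat p_{ij}(1-\hat p_{ij})\,\mathbb E(u_{0,i}-u_{0,j})^2 .
$$

*Proof.* See Appendix C.2.

### 4.4 Main Theorem

Call a network *symmetric in expectation* if $\hat A=\hat B=W$ for a symmetric matrix $W$. Opposite links still fire independently. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>-1$ be the eigenvalues of $W$, and define

$$
\mathcal T=\sum_{t=2}^m\frac1{1-\lambda_t},\qquad \nu=1+\lambda_m,\qquad \theta_{ij}=a_{ij}(1-\hat p_{ij}).
$$

Thus $\mathcal T$ is Kemeny's constant of $W$. Let $\theta_-$ and $\theta_+$ be the smallest and largest $\theta_{ij}$ over $\mathcal E$.

**Theorem 4.8 (Speedup and Kemeny's Constant).** *Let Assumption 4.3 hold on a network that is symmetric in expectation.*

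*(i) Every profile $\ell\in\mathcal S$ satisfies*

$$\kappa(\ell)\ \ge\ 1+\frac{\theta_-^2\,\mathcal T}{9m}.$$

*(ii) If $\theta_+\le\nu/4$, then for an absolute constant $C_0$, a common learning rate gives*

$$\kappa(\mathbf 1)\ \le\ 1+\frac{C_0}{\nu^4}\Big(\theta_++\frac{\theta_+^2\,\mathcal T}{m}\Big).$$

*Proof.* See Appendix D.

The two factors of $\theta$ have the following interpretation. A gradient error is added to the tracker and subtracted one iteration later. Links that fire in between leave a random zero-sum residue, which drives the models apart until it has diffused. One-way averaging then converts part of this disagreement into a permanent shift of the consensus value.

Both tracking and asymmetry are needed for this effect.

- Without tracking, the weight $r_k$ is replaced by $\Phi_{k+1}$. The proof of (ii) shows that its entries have second moments at most 2.
- If opposite links have equal weights and share one coin, every $A_k$ is doubly stochastic. A common learning rate then gives $\Phi_k=\mathbf 1$, $u_k=0$ and $\kappa=1$. Proposition 4.6 still applies: its proof needs only that link patterns are i.i.d. over iterations and that all links fire together with positive probability.

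## 5. Examples

### 5.1 Bidirectional Graphs

Take a connected undirected graph with $m\ge3$ vertices and maximum degree $d$. Replace each edge by two independent links, each with probability $q$ and weights $a_{ij}=b_{ij}=a\le1/(d+1)$. Let $\bar R=m^{-2}\sum_{i,j}R_{ij}$ be the average effective resistance when edges are unit resistors.

**Corollary 5.1 (Resistance Law).** *Up to factors depending only on $d$,*

$$
m_{\rm eff}\asymp\frac{m}{1+a(1-q)^2\bar R/q}.
$$

*Proof.* Here $I-W=aqL_G$, where $L_G$ is the graph Laplacian, and $\theta_\pm=\theta=a(1-q)$. Since $R_{ij}=(e_i-e_j)^TL_G^+(e_i-e_j)$, we have $\bar R=2\operatorname{tr}(L_G^+)/m$. Hence $\theta^2\mathcal T/m=a(1-q)^2\bar R/(2q)$. Gershgorin's theorem and $d\ge2$ give $\nu\ge2(1-qad)\ge\max\{4\theta,\,2/(d+1)\}$. Both parts of Theorem 4.8 therefore apply. ∎

Table 2 inserts the standard orders of $\bar R$; see Bamieh et al. (2012) for tori.

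**Table 2.** Speedup of Spod-GT with the default weights.

| Graph | Order of $\bar R$ | Speedup for fixed $q<1$ | Linear speedup if and only if |
|---|---|---|---|
| Ring | $m$ | $\Theta(1)$ | $1-q=O(m^{-1/2})$ |
| Square two-dimensional torus | $\log m$ | $\Theta(m/\log m)$ | $1-q=O((\log m)^{-1/2})$ |
| Cubic torus of fixed dimension $\ge3$; regular expander of fixed degree | $1$ | $\Theta(m)$ | $q=\Omega(1)$ |

On the ring, we can also determine the constant.

**Theorem 5.2 (Limiting Speedup of a Ring).** *Fix $q\in(0,1)$ and let $\tau=\sqrt{1-2q/3}$. On the bidirectional ring with the default weights,*

$$
\lim_{m\to\infty}m_{\rm eff}=\frac{4q}{\tau}\Big(\frac{3\tau}{1-q}-1\Big)^2 .
$$

*Proof.* See Appendix E.

The limit is about $37.2$ at $q=1/2$ and about $2.04$ at $q=1/10$. If opposite links instead share their coins, the same ring has speedup $m$, with the same expected matrices and the same expected number of messages.

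### 5.2 A Directed Graph

Let $\mathcal H_m$ be the digraph in which client $j$ transmits to client $j+1$, if there is one, and to every client $i<j$. Give it the default weights and a common link probability $q$. Its Perron vectors do not depend on $q$, and $\kappa=1$ at $q=1$.

**Theorem 5.3 (Exponential Noise Amplification).** *Let $q\in[1/2,1)$ on $\mathcal H_m$.*

*(i) A common learning rate has $\kappa\ge(1-q)\,m^{(2-o(1))m}$, where the $o(1)$ does not depend on $q$.*

*(ii) For an absolute constant $c_0>0$,*

$$\kappa^\star\ge c_0\,\frac{1-q}{m^7}\Big(1+\frac{1-q}8\Big)^m .$$

*Proof.* See Appendix F.

On this graph, the contraction lemma of Zehtabi et al. (2026) requires $1-q\le m^{-\Theta(m)}$. By Proposition 4.6, convergence does not need this condition. By part (i), a condition of this form is necessary if a common learning rate is to give a leading constant that is polynomial in $m$.

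## 6. Conclusion

Spod-GT converges at every positive link probability, but independent one-way links reduce its speedup. On networks that are symmetric in expectation, Kemeny's constant governs the loss, and no constant learning rates avoid it. The results also identify two remedies on bidirectional graphs: share coins between opposite links, or reduce the mixing weights to order $1/\bar R$ at the price of slower mixing. We have not analyzed learning rates that change over time or react to the observed links.

## A. Intermediary Lemmas

**Lemma A.1 (Mixing and Gradient Weights).** *For all $k,n\ge0$,*

$$
\mathbb E\|\Pi A_{k+n-1}\cdots A_k\|^2+\mathbb E\|B_{k+n-1}\cdots B_k\Pi\|^2\le Ce^{-n/C}. \tag{3}
$$

*The sequence $(\Phi_k,u_k,r_k)$ is well defined and stationary, with second moments at most $C$. Its $k$-th term depends only on links from iteration $k$ onward. Moreover, $\Phi_k\ge0$, $\mathbf 1^T\Phi_k=m$, $\mathbb E\Phi_k=m\hat\phi$, $\mathbb Er_k=\mathbf 1$, and*

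$$
\Phi_k=A_k^T\Phi_{k+1},\qquad u_k=\Pi(\Lambda\Phi_k+B_k^Tu_{k+1}). \tag{4}
$$

Next we separate the noise from the differences between local gradients. Let $N_k$ have rows $\nabla F_i(x_{k,i})$, and put

$$
\Xi_k=G_k-N_k,\qquad \bar n_k=\tfrac1mN_k^T\mathbf 1,\qquad H_k=\Xi_k+\mathbf 1\bar n_k^T,\qquad D_k=Y_k-H_k,
$$

$$
P_k=\Pi(N_{k+1}-N_k),\qquad h_k=B_k^Tu_{k+1},\qquad z_k=\tfrac1m\big(X_k^T\Phi_k-\gamma D_k^Th_k\big).
$$

The point $z_k$ is the analogue of the auxiliary sequence of Wang et al. (2026). Here it depends on future links.

**Lemma A.2 (Auxiliary Iterate).** *The matrix $D_k$ is $\mathcal F_k$-measurable and satisfies $\mathbf 1^TD_k=0$ and $D_0=\Pi N_0$. Furthermore,*

$$
D_{k+1}=B_kD_k+(B_k-I)H_k+P_k, \tag{5}
$$

$$
z_{k+1}=z_k-\frac\gamma m\big(H_k^Tr_k+P_k^Th_{k+1}\big). \tag{6}
$$

For the last two lemmas, define

$$f_k=\nabla F(\bar x_k),\qquad s_k=\|\Pi X_k\|/\gamma+\|D_k\|+\|\Xi_k\|+\|\bar n_k\|.$$

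**Lemma A.3 (Consensus).** *There is $\gamma_0\in(0,1]$, with the same dependencies as $C$, such that for all $\gamma\le\gamma_0$ and $K\ge1$,*

$$\sum_{k<K}\mathbb Es_k^2\le CK(1+\mathcal R_K).$$

**Lemma A.4 (Loss Descent).** *For $\gamma\le\gamma_0$ and $K\ge1$,*

$$
\mathcal R_K\le\frac{\mathbb EF(z_0)-\mathbb EF(z_K)}{\gamma K}+\frac{L\gamma\kappa(\ell)\sigma^2}{2m}+C\big(\sqrt\gamma\,\mathcal R_K+\gamma^{3/2}\big).
$$

*On the quadratic problem, the reverse inequality also holds, with $-C$ in place of $C$.*

## B. Proofs of Intermediary Lemmas

### B.1 Proof of Lemma A.1

The Dobrushin coefficient of a row-stochastic matrix $M$ is half the largest $\ell_1$ distance between two of its rows. It is submultiplicative and at most one, and it bounds $\|\Pi M\|$ up to a factor depending on $m$.

With positive probability, every link fires throughout a block of $m$ iterations. The corresponding products of the $A_k$ and of the $B_k^T$ are then fixed positive matrices, whose coefficients are less than one. Disjoint blocks are independent, which proves (3).

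The convex hulls of the rows of $A_{k+n}\cdots A_k$ are nested in $n$, and their diameters tend to zero almost surely. Thus $\Phi_k$ exists, is nonnegative, sums to $m$, and satisfies (4). Taking expectations in that recursion gives $\mathbb E\Phi_k=m\hat\phi$.

By (3) and the boundedness of $\Lambda\Phi_k$, the series for $u_k$ converges in $L^2$, uniformly over $\mathcal S$. Its recursion follows from $\Pi B_k^T=\Pi B_k^T\Pi$. Stationarity and the dependence on links are immediate from the definitions.

Finally, $\mathbb Er_k=m\Lambda\hat\phi+(\hat B^T-I)\mathbb Eu_0$. Taking expectations in (4) gives $\Pi\,\mathbb Er_k=0$, while $\hat\pi^T\mathbb Er_k=m\hat\pi^T\Lambda\hat\phi=1$. Hence $\mathbb Er_k=\mathbf 1$. ∎

### B.2 Proof of Lemma A.2

Since $G_k-H_k=\Pi N_k$, update (1) gives (5) and $D_0=\Pi N_0$. Measurability and $\mathbf 1^TD_k=0$ follow by induction.

Put $D'=B_kD_k+(B_k-I)H_k$, so that $B_kY_k=D'+H_k$ and $D_{k+1}=D'+P_k$. By (1) and (4),

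$$
mz_{k+1}=X_k^T\Phi_k-\gamma H_k^T\Lambda\Phi_{k+1}-\gamma D'^T(\Lambda\Phi_{k+1}+h_{k+1})-\gamma P_k^Th_{k+1}.
$$

Because $\mathbf 1^TD'=0$, equation (4) gives

$$
D'^T(\Lambda\Phi_{k+1}+h_{k+1})=D'^Tu_{k+1}=D_k^Th_k+H_k^T(B_k^T-I)u_{k+1}.
$$

Substituting this and using (2) proves (6). ∎

### B.3 Proof of Lemma A.3

We have $X_{k+1}-X_k=(A_k-I)\Pi X_k-\gamma\Lambda B_k(D_k+H_k)$. Hence $\|X_{k+1}-X_k\|\le C\gamma s_k$, and also $\|x_{k,i}-\bar x_k\|\le C\gamma s_k$. Smoothness and Assumption 4.2 now give

$$
\|P_k\|+\|\bar n_k-f_k\|\le C\gamma s_k,\qquad
\mathbb E\|\xi_{k,i}\|^2\le\sigma^2+C\,\mathbb E\big[\|f_k\|^2+\gamma^2s_k^2\big]. \tag{7}
$$

For a sequence $Z$, write $[Z]=(\sum_{k<K}\mathbb E\|Z_k\|^2)^{1/2}$. All such quantities below are finite, by induction on $k$. From (7),

$$
[\Xi]+[\bar n]+[H]\le C\big(\sqrt K+[f]+\gamma[s]\big).
$$

Now unroll (5) and the recursion for $X_k$. A forcing term created at iteration $t$ is independent of all later links, and the forcing terms in (5) have zero column sums. By (3), Minkowski's inequality and Young's convolution inequality,

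$$
[D]\le C\big(1+[H]+\gamma[s]\big),\qquad [\Pi X]\le C\gamma\big([D]+[H]\big).
$$

Together these give $[s]\le C(\sqrt K+[f]+\gamma[s])$. For small $\gamma$ the last term can be absorbed. Since $[f]^2=K\mathcal R_K$, the claim follows. ∎

### B.4 Proof of Lemma A.4

Let $\Omega_k=1+\|r_k\|+\|h_k\|+\|h_{k+1}\|$. Then $(\Omega_k,r_k)$ is independent of $(s_k,f_k,\Xi_k)$, and $\mathbb E\Omega_k^2\le C$. The definition of $z_k$ gives

$$
\|z_k-\bar x_k\|\le C\gamma s_k\Omega_k. \tag{8}
$$

By (6) and (7), $z_{k+1}=z_k-\gamma d_k$, where

$$
d_k=\frac1m\Xi_k^Tr_k+\frac{\mathbf 1^Tr_k}{m}f_k+\varepsilon_k,\qquad\|\varepsilon_k\|\le C\gamma s_k\Omega_k .
$$

Conditioning on $\mathcal F_k$ and on all links fixes $z_k$, $r_k$ and $f_k$, while the rows of $\Xi_k$ remain independent and centered. Using also $\mathbb Er_k=\mathbf 1$ and (8), we obtain

$$
\big|\mathbb E\langle\nabla F(z_k),d_k\rangle-\mathbb E\|f_k\|^2\big|\le C\,\mathbb E\big[\gamma s_k\|f_k\|+\gamma^2s_k^2\big],
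$$

$$
\Big|\mathbb E\|d_k\|^2-\frac1{m^2}\sum_i\mathbb Er_{k,i}^2\,\mathbb E\|\xi_{k,i}\|^2\Big|\le C\,\mathbb E\big[\|f_k\|^2+\gamma s_k^2\big].
$$

By (7), the term subtracted in the second line is at most $\kappa(\ell)\sigma^2/m$, plus an error of the order shown on the right. On the quadratic problem it equals $\kappa(\ell)\sigma^2/m$.

Insert these estimates into

$$
F(z_{k+1})\le F(z_k)-\gamma\langle\nabla F(z_k),d_k\rangle+\tfrac12L\gamma^2\|d_k\|^2,
$$

which is an equality on the quadratic problem. Sum over $k<K$ and divide by $\gamma K$. By Lemma A.3 and Cauchy–Schwarz, the total error is at most

$$
C\big(\gamma\sqrt{\mathcal R_K(1+\mathcal R_K)}+\gamma\mathcal R_K+\gamma^2(1+\mathcal R_K)\big)\le C\big(\sqrt\gamma\,\mathcal R_K+\gamma^{3/2}\big).\qquad∎
$$

## C. Proofs of Propositions

### C.1 Proof of Proposition 4.6

(i) Since $\|z_0-x_0\|\le C\gamma\|h_0\|$, we have $\mathbb EF(z_0)-\inf F\le\Delta+C\gamma$. Substituting the stated $\gamma$ into Lemma A.4 proves the claim.

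(ii) The function $\kappa$ is bounded on $\mathcal S$. We may therefore assume $\mathcal R_K\le CK^{-1/2}$, since otherwise there is nothing to prove.

We first show that $\gamma$ is small. The fresh noise enters $\bar x_{k+1}$ as $-\gamma\hat\phi^T\Lambda B_k\Xi_k$, and the rest of $\bar x_{k+1}$ is determined by $\mathcal F_k$ and the links. By Jensen's inequality and $\|\hat\pi\|\le1$,

$$
\mathbb E\bar x_{k+1}^2\ge\gamma^2\sigma^2\,\mathbb E\|B_k^T\Lambda\hat\phi\|^2\ge\gamma^2\sigma^2(\hat\pi^T\hat B^T\Lambda\hat\phi)^2=\gamma^2\sigma^2/m^2 .
$$

Thus $\gamma\le CK^{-1/4}$, and Lemmas A.3 and A.4 apply for large $K$.

By (8) and Lemma A.3,

$$
\sum_{k<K}\mathbb EF(z_k)\le C\sum_{k<K}\mathbb E\big[\|f_k\|^2+\gamma^2s_k^2\big]\le C\sqrt K .
$$

Hence some $K'$ with $K-\lceil K^{3/4}\rceil\le K'<K$ has $\mathbb EF(z_{K'})\le CK^{-1/4}$. Also $D_0=0$, so $F(z_0)=\Delta$. The reverse inequality of Lemma A.4 at horizon $K'$ gives

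$$
(1+C\sqrt\gamma)\,\mathcal R_{K'}\ge\frac{\Delta-CK^{-1/4}}{\gamma K'}+(1-C\sqrt\gamma)\frac{L\gamma\kappa(\ell)\sigma^2}{2m}.
$$

The arithmetic–geometric mean inequality and $\mathcal R_K\ge(K'/K)\mathcal R_{K'}$ finish the proof. ∎

### C.2 Proof of Proposition 4.7

Define

$$
\beta_k=(B_k-\hat B)^Tu_{k+1}=\sum_{(i,j)\in\mathcal E}b_{ij}(v_{ij}^{(k)}-\hat p_{ij})(u_{k+1,i}-u_{k+1,j})\,e_j . \tag{9}
$$

Given the links after iteration $k$, the summands are independent and centered. Thus $\mathbb E\|\beta_k\|^2=V$, and the two terms of

$$r_0=\big[\Lambda\Phi_1+(\hat B^T-I)u_1\big]+\beta_0$$

are orthogonal in $L^2$. By stationarity, the first has second moment $U$. Its mean is $\mathbf 1$, so $U\ge m$. ∎

## D. Proof of Theorem 4.8

Here $\hat\phi=\hat\pi=\mathbf 1/m$, so $\mathbb E\Phi_k=\mathbf 1$ and $\mathbf 1^T\ell=m$. Also $a_{ij}=b_{ij}$ on $\mathcal E$. Write $w_{ij}=a_{ij}\hat p_{ij}$ and $Q=I-W$, and let $Q^+$ be the pseudoinverse of $Q$. The Dirichlet form is

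$$
\mathcal D(x)=x^TQx=\frac12\sum_{(i,j)\in\mathcal E}w_{ij}(x_i-x_j)^2 .
$$

Since $a_{ij}^2\hat p_{ij}(1-\hat p_{ij})=w_{ij}\theta_{ij}$, Proposition 4.7 gives

$$
2\theta_-\,\mathbb E\mathcal D(u_0)\le V\le2\theta_+\,\mathbb E\mathcal D(u_0). \tag{10}
$$

### D.1 Decomposition of the Weights

Alongside (9), define

$$
\alpha_k=(A_k-W)^T\Phi_{k+1}=\sum_{(i,j)\in\mathcal E}a_{ij}(v_{ij}^{(k)}-\hat p_{ij})\Phi_{k+1,i}\,(e_j-e_i).
$$

The pair $(\alpha_k,\beta_k)$ is centered given the later links, so pairs with different indices are uncorrelated. Let $\mu=\max_i\mathbb E\Phi_{0,i}^2$. Since every $\mathbb E\Phi_{0,i}^2\ge1$,

$$
\Sigma:=\mathbb E\alpha_0\alpha_0^T=\sum_{(i,j)\in\mathcal E}w_{ij}\theta_{ij}\,\mathbb E\Phi_{0,i}^2\,(e_j-e_i)(e_j-e_i)^T,
\qquad 2\theta_-Q\preceq\Sigma\preceq2\theta_+\mu Q. \tag{11}
$$

The recursions (4) read $\Phi_k=W\Phi_{k+1}+\alpha_k$ and $u_k=\Pi(\Lambda\Phi_k+Wu_{k+1}+\beta_k)$. Unrolling them gives $\Phi_0=\mathbf 1+\sum_{n\ge0}W^n\alpha_n$ and $u_0=\bar u+u'+u''$, where

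$$
\bar u=Q^+\ell,\qquad u'=\sum_{n\ge0}\Pi\Gamma_n\alpha_n,\qquad u''=\sum_{n\ge0}\Pi W^n\beta_n,\qquad\Gamma_n=\sum_{k=0}^nW^k\Lambda W^{n-k}.
$$

The series converge absolutely in $L^2$, because $\alpha_n\perp\mathbf 1$ and $W$ is a strict contraction on $\mathbf 1^\perp$. Each $\Gamma_n$ is symmetric. By orthogonality,

$$
\mathbb E\mathcal D(u')=\sum_{n\ge0}\operatorname{tr}(Q\Gamma_n\Sigma\Gamma_n),\qquad
\mathbb E\mathcal D(u'')=\mathbb E\big[\beta_0^T\Pi(I+W)^{-1}\beta_0\big]\le\frac V\nu. \tag{12}
$$

We will also use the function

$$
J(\lambda)=(1-\lambda)^2\sum_{n\ge0}(n+1)^2\lambda^{2n}=\frac{1+\lambda^2}{(1-\lambda)(1+\lambda)^3},
$$

which satisfies, for $t\ge2$,

$$
\frac1{4(1-\lambda_t)}\le J(\lambda_t)\le\frac2{\nu^3(1-\lambda_t)}. \tag{13}
$$

### D.2 Lower Bound

We may assume $\theta:=\theta_->0$. Let $\rho$ be the vector of diagonal entries of $Q^+$, so that

$$\mathcal T=\mathbf 1^T\rho=\ell^T\rho+(\mathbf 1-\ell)^T\rho .$$

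We bound each of the two terms by means of $V$.

**First term.** Let $\psi_t$ be orthonormal eigenvectors of $W$, and put $c_t=\psi_t^T\Lambda\psi_t$. Then

$$
\operatorname{tr}(Q\Gamma_nQ\Gamma_n)=\sum_{t,t'}(1-\lambda_t)(1-\lambda_{t'})(\psi_t^T\Gamma_n\psi_{t'})^2,\qquad\psi_t^T\Gamma_n\psi_t=(n+1)\lambda_t^nc_t .
$$

Keep only the terms with $t=t'$, and use (11)–(13). Since $\sum_{t\ge2}c_t/(1-\lambda_t)=\operatorname{tr}(\Lambda Q^+)=\ell^T\rho$, Cauchy–Schwarz gives

$$
\mathbb E\mathcal D(u')\ge\frac\theta2\sum_{t\ge2}\frac{c_t^2}{1-\lambda_t}\ge\frac{\theta\,(\ell^T\rho)^2}{2\mathcal T}. \tag{14}
$$

On the other hand, (10) gives

$$
\mathcal D(\bar u)+\mathbb E\mathcal D(u'+u'')=\mathbb E\mathcal D(u_0)\le\frac V{2\theta}. \tag{15}
$$

The diagonal of $W$ satisfies $W_{ii}=1-\sum_ja_{ij}\hat p_{ij}\ge\sum_j\theta_{ij}\ge\theta$. Gershgorin's theorem gives $\nu\ge2\theta$, so $\mathbb E\mathcal D(u'')\le V/(2\theta)$ by (12). Combining this with (15) and the triangle inequality gives $\mathbb E\mathcal D(u')\le2V/\theta$. Then (14) yields

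$$
\ell^T\rho\le\frac2\theta\sqrt{\mathcal TV}. \tag{16}
$$

**Second term.** We first show that $\mathcal D(\rho)\le2\mathcal T$. Put $g^i=Q^+e_i$, so that $\mathcal D(g^i)=\rho_i$. Symmetry of $Q^+$ gives

$$\rho_i-\rho_j=(g^i_i-g^i_j)+(g^j_i-g^j_j).$$

Therefore

$$
\mathcal D(\rho)\le2\sum_i\sum_{j:(i,j)\in\mathcal E}w_{ij}(g^i_i-g^i_j)^2\le2\sum_i\mathcal D(g^i)=2\mathcal T .
$$

Since $Q\bar u=\ell-\mathbf 1$, Cauchy–Schwarz and (15) now give

$$
(\mathbf 1-\ell)^T\rho=-\bar u^TQ\rho\le\sqrt{\mathcal D(\bar u)\mathcal D(\rho)}\le\sqrt{\mathcal TV/\theta}. \tag{17}
$$

Add (16) and (17), and use $\theta\le1$. We obtain $\mathcal T\le3\sqrt{\mathcal TV}/\theta$, that is, $V\ge\theta^2\mathcal T/9$. Proposition 4.7 proves (i).

### D.3 Upper Bound

Take $\ell=\mathbf 1$, so that $\bar u=0$ and $\Gamma_n=(n+1)W^n$. By (11),

$$
\operatorname{Cov}(\Phi_0)=\sum_{n\ge0}W^n\Sigma W^n\preceq2\theta_+\mu\,\Pi(I+W)^{-1}. \tag{18}
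$$

Hence $\mu\le1+2\theta_+\mu/\nu\le1+\mu/2$. It follows that $\mu\le2$ and $\Sigma\preceq4\theta_+Q$. From (10), (12) and (13),

$$
\mathbb E\mathcal D(u')\le\frac{8\theta_+\mathcal T}{\nu^3},\qquad\mathbb E\mathcal D(u'')\le\frac12\mathbb E\mathcal D(u_0).
$$

The triangle inequality gives $\mathbb E\mathcal D(u_0)\le(1-2^{-1/2})^{-2}\,\mathbb E\mathcal D(u')\le12\,\mathbb E\mathcal D(u')$. By (10),

$$
V\le192\,\theta_+^2\mathcal T/\nu^3. \tag{19}
$$

It remains to bound $U-m=\mathbb E\|(\Phi_0-\mathbf 1)-Qu'-Qu''\|^2$. Its three parts satisfy

$$
\mathbb E\|\Phi_0-\mathbf 1\|^2\le\frac{4\theta_+m}\nu,\qquad
\mathbb E\|Qu'\|^2\le4\theta_+\sum_{t\ge2}(1-\lambda_t)J(\lambda_t)\le\frac{8\theta_+m}{\nu^3},\qquad
\mathbb E\|Qu''\|^2\le\frac{2V}\nu, \tag{20}
$$

where the last bound uses $Q^2\preceq2Q$. Since $\nu\le2$, estimates (19) and (20) prove (ii). ∎

## E. Proof of Theorem 5.2

We keep the notation of Appendix D. Implicit constants depend only on $q$. The ring has $\theta=(1-q)/3$ and eigenvalues $1-\frac{2q}3(1-\cos\frac{2\pi j}m)$ for $0\le j<m$. Thus $\nu\ge\max\{2/3,\,4\theta\}$, and

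$$
\mathcal T=\frac{m^2-1}{4q},\qquad
\omega:=\frac1m\sum_{t\ge2}\frac1{1+\lambda_t}\ \longrightarrow\ \frac1{2\pi}\int_0^{2\pi}\frac{dx}{2-\frac{2q}3+\frac{2q}3\cos x}=\frac1{2\tau}.
$$

The function $\kappa$ is convex and invariant under rotations of $\ell$, so $\kappa^\star=\kappa(\mathbf 1)$. Take $\ell=\mathbf 1$. By (19), $V=O(m^2)$.

By symmetry, $\mathbb E\Phi_{0,i}^2=\mu$ for every $i$, so $\Sigma=2\theta\mu Q$. Then (18) is an equality and gives $\mu=1/(1-2\theta\omega)$. Different coordinates of $\beta_0$ involve different links of iteration $0$, so $\mathbb E\beta_0\beta_0^T=(V/m)I$. Consequently,

$$
\mathbb E\mathcal D(u'')=\omega V,\qquad
\mathbb E\|Qu''\|^2=\frac Vm\sum_{t\ge2}\frac{1-\lambda_t}{1+\lambda_t}=\Big(2\omega-1+\frac1m\Big)V .
$$

The difference $J(\lambda)-1/(4(1-\lambda))$ is bounded on $[-1/3,1)$. Hence

$$
\mathbb E\mathcal D(u')=2\theta\mu\sum_{t\ge2}J(\lambda_t)=\tfrac12\theta\mu\mathcal T+O(m).
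$$

Next we bound the cross term. By rotation and reflection, $c=\mathbb E[\Phi_{0,i}(u_{0,i}-u_{0,j})]$ is the same for every link. Cauchy–Schwarz gives $c^2=O(V/m)=O(m)$. Moreover,

$$
\mathbb E\alpha_0\beta_0^T=\theta c\sum_{(i,j)\in\mathcal E}w_{ij}(e_j-e_i)e_j^T=\theta cQ .
$$

Therefore

$$
\mathbb E[u'^TQu'']=\theta c\sum_{n\ge0}(n+1)\operatorname{tr}(Q^2W^{2n})=\theta c\sum_{t\ge2}(1+\lambda_t)^{-2}=O(m^{3/2}).
$$

Substituting into $V=2\theta\,\mathbb E\mathcal D(u_0)$ gives $V=\theta^2\mu\mathcal T+2\theta\omega V+O(m^{3/2})$. Thus

$$V=\theta^2\mu^2\mathcal T+O(m^{3/2}).$$

By (20), $\mathbb E\|\Phi_0-Qu'\|^2=O(m)$, so $U=\mathbb E\|Qu''\|^2+O(m^{3/2})$. Altogether,

$$
m\kappa^\star=U+V=2\omega\theta^2\mu^2\mathcal T+O(m^{3/2}).
$$

Since $2\omega\to1/\tau$ and $\mu\to\tau/(\tau-\theta)$, we conclude that

$$
m_{\rm eff}=\frac{m^2}{m\kappa^\star}\longrightarrow\frac{4q}\tau\Big(\frac\tau\theta-1\Big)^2 .\qquad∎
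$$

## F. Proof of Theorem 5.3

Write $\bar q=1-q\le1/2$.

### F.1 Reduction to Second Moments

The $j$-th entry of $(\hat B^T-I)u_0$ is $q\sum_ib_{ij}(u_{0,i}-u_{0,j})$. By Cauchy–Schwarz, $\mathbb E\|(\hat B^T-I)u_0\|^2\le(m-1)qV/\bar q$. Therefore

$$
\mathbb E\|\Lambda\Phi_0\|^2\le\Big(\sqrt U+\sqrt{(m-1)qV/\bar q}\Big)^2\le\frac m{\bar q}(U+V).
$$

By Proposition 4.7,

$$
\kappa(\ell)\ge\frac{\bar q}{m^2}\sum_j\ell_j^2\,\mathbb E\Phi_{0,j}^2 . \tag{21}
$$

### F.2 Perron Vectors and Part (i)

The default weights are $b_{ij}=1/\min\{j+1,m\}$ and $a_{ij}=b_{m+1-j,\,m+1-i}$. In particular, $\hat\phi_i=\hat\pi_{m+1-i}$.

For $j<m$, balancing the stationary flow across the cut between $j$ and $j+1$ gives $\hat\pi_j/(j+1)\ge j\hat\pi_{j+1}/(j+2)$. Induction, followed by summation over $j$, yields

$$
\hat\pi_j\le\frac{j+1}{2(j-1)!}\,\hat\pi_1,\qquad\hat\pi_1\ge\frac2{3e}>\frac15 . \tag{22}
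$$

It follows that

$$
\hat\phi^T\hat\pi\le\sum_{j=1}^m\frac{(j+1)(m-j+2)}{4(j-1)!\,(m-j)!}\le\frac{(m+3)^2\,2^{m-1}}{16\,(m-1)!}=m^{-(1-o(1))m}.
$$

A common learning rate has $\ell_j=1/(m\hat\phi^T\hat\pi)$, and $\|\Phi_0\|^2\ge m$. Thus (21) gives $\kappa\ge\bar q/(m^3(\hat\phi^T\hat\pi)^2)$, which proves (i).

### F.3 Growth of Second Moments and Part (ii)

For $0\le n\le m-1$, put $Z_{k,n}=(n+1)!\,\Phi_{k,m-n}/m$. For $n\ge1$ and $i=m-n$, define

$$
T_n=\frac{1+\sum_{j>i}(1-v_{ij}^{(0)})}{n+2},\qquad v_n=v_{i+1,i}^{(0)} .
$$

Then $(A_0)_{ii}\ge T_n$ and $(A_0)_{i+1,i}=v_n/(n+1)$. By (4),

$$
Z_{0,n}\ge T_nZ_{1,n}+v_nZ_{1,n-1}. \tag{23}
$$

The variables $T_1,v_1,T_2,v_2,\dots$ use disjoint links of iteration $0$. They are therefore mutually independent and independent of $\Phi_1$. Also $\mathbb ET_n=(1+n\bar q)/(n+2)\ge\bar q$.

Taking expectations in (23) shows that $\mathbb EZ_{0,n}$ is nondecreasing in $n$. Together with (22), this gives

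$$
\tfrac15\le\mathbb EZ_{0,n}\le m^2. \tag{24}
$$

Let $M(n,n')=\mathbb E[Z_{0,n}Z_{0,n'}]$. Multiply two copies of (23), and use stationarity and $v_n^2=v_n$. For $n>n'\ge1$,

$$
(1-\bar q^2)M(n,n')\ge q^2M(n-1,n'-1)+q\bar q\,\big[M(n-1,n')+M(n,n'-1)\big], \tag{25}
$$

and for $n\ge1$,

$$
(1-\bar q^2)M(n,n)\ge qM(n-1,n-1)+2q\bar q\,M(n,n-1). \tag{26}
$$

For the boundary values, note that $(A_0)_{im}\ge v_{im}^{(0)}/m$ for $i<m$, and $(A_0)_{mm}\ge1/m$. Hence

$$
Z_{0,0}\ge\frac1{m^2}\Big(\Phi_{1,m}+\sum_{i<m}v_{im}^{(0)}\Phi_{1,i}\Big).
$$

Given $\Phi_1$ and $v_n$, the right side has mean at least $q/m$. Multiplying by $Z_{0,n}\ge v_nZ_{1,n-1}$ and using (24) gives $M(n,0)\ge q^2/(5m)\ge1/(20m)$ for $n\ge1$. Also $M(0,0)\ge1/25\ge1/(20m)$.

We now compare $M$ with a product solution, as in the two-particle Bethe ansatz for directed polymers (Kardar, 1987). Let $x$ be the positive root of $(1+\bar q)x^2+qx=1$. Evaluating the left side at $3/5$ and at $1$ shows that $3/5<x<1$.

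Substitute $x^n(1+x)^{n'}$ for $M(n,n')$, where $n\ge n'$. Equality in either (25) or (26) then reduces to

$$
(1+\bar q)\,x(1+x)=1+2\bar qx,
$$

which is the equation defining $x$. Induction on $n+n'$ therefore gives $M(n,n')\ge x^n(1+x)^{n'}/(20m)$ for $n\ge n'\ge0$. Moreover,

$$
x(1+x)=1+\frac{\bar q(2x-1)}{1+\bar q}\ge1+\frac{\bar q}8=:g .
$$

Taking $n=n'=m-j$ and using (24), we find

$$
\frac{(\mathbb E\Phi_{0,j})^2}{\mathbb E\Phi_{0,j}^2}\le20\,m^5g^{\,j-m}.
$$

Every profile satisfies $\sum_j\ell_j\hat\pi_j\,\mathbb E\Phi_{0,j}=1$. By Cauchy–Schwarz,

$$
1\le\Big(\sum_j\ell_j^2\,\mathbb E\Phi_{0,j}^2\Big)\cdot20\,m^5g^{-m}\sum_j\hat\pi_j^2g^j .
$$

By (22) and $g\le2$, the last sum is bounded by an absolute constant. Substituting into (21) proves (ii). ∎
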